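\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bo}{\boldsymbol{\omega}}

\begin{document}
\title{Sequence Reconstruction under Insertion or Deletion Bursts of Unequal Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of distinct reads needed to reconstruct a sequence is governed by the largest intersection of two error balls. Lan, Sun, Yu, and Ge computed this intersection for $t$ bursts of one common length, over every alphabet for insertions and over the binary alphabet for deletions. For sequences of length $n$ it has order $n^{t-1}$, a vanishing fraction of the largest ball. We ask whether it matters that the bursts have the same length. We allow at most $t$ bursts with lengths from a finite set $B$, fix $B$, $t$, and the alphabet size $q\geq2$, and let $n\to\infty$. We obtain the following results.
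\begin{itemize}
\item \textbf{Full Space:} Let $t\geq2$. For insertions, the maximum intersection size is $\Theta(n^{t-1})$ if $|B|=1$ and $\Theta(n^t)$ otherwise. For deletions, it is $\Theta(n^{t-1})$ if $\gcd(a,a')=|a-a'|$ for all distinct $a,a'\in B$, and $\Theta(n^t)$ otherwise. For $t=2$ we also find the coefficient of $n^2$, for every $q$ and $B$.

\item \textbf{Burst-Correcting Codes:} For $1\leq\ell\leq t$ and every $B$, we determine the order of the maximum intersection size over all codes correcting $\ell-1$ bursts. The familiar exponent $t-\ell$ is correct for all $t$ and $\ell$ if and only if $|B|=1$. For bursts of length at most $b$, where $b\geq3$, the exponents for insertions and deletions are, respectively,
\[
t-\ell+\min\Big\{\ell,\Big\lfloor\frac{(b-1)t}{b}\Big\rfloor\Big\}
\quad\text{and}\quad
t-\ell+\min\Big\{\ell,\Big\lfloor\frac{(b-1)t}{b+1}\Big\rfloor\Big\}.
\]

\item \textbf{Aperiodic Codebooks:} For every $B$, a constraint with at most one bit of redundancy brings the intersection size back to $O(n^{t-1})$. For codes that satisfy it and correct $\ell-1$ bursts, the size is $O(n^{t-\ell}\log^{\ell}n)$.
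\end{itemize}
\end{abstract}

\section{Introduction}
In Levenshtein's sequence reconstruction problem \cite{Lev-IT,Lev-JCTA}, a decoder receives several distinct noisy copies of one codeword, called reads. Recovery is guaranteed exactly when the number of reads is larger than the intersection of the error balls of any two codewords.

For the full space of sequences of length $n$, Levenshtein \cite{Lev-JCTA} found the largest intersection under $t$ insertions and under $t$ deletions. Sun \textit{et al.} \cite{SXG} treated one burst of a given length. Lan \textit{et al.} \cite{Lan} treated $t$ bursts of length exactly $b$, obtaining exact formulas for insertions over any alphabet and for deletions over the binary alphabet. In each of these cases the largest ball has order $n^t$ and the largest intersection has order $n^{t-1}$.

For codes correcting $\ell-1$ errors, Sala \textit{et al.} \cite{Sala} solved the insertion problem. Gabrys and Yaakobi \cite{GY} solved the binary deletion problem for $\ell=2$, and Pham \textit{et al.} \cite{Pham} solved it asymptotically for all $\ell$; see \cite{SG,WLF} for recent refinements. The answer has order $n^{t-\ell}$, so each correctable error saves a factor of $n$. Yu \textit{et al.} \cite{Yu} proved the same trade-off for $t$ bursts of substitutions of length at most $b$.

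Bursts whose length is not known in advance are standard in the theory of deletion codes \cite{Lev-70,Schoeny,WTSGF}. To our knowledge, reconstruction from several such bursts has not been studied. The results above suggest that varying the lengths should affect only the constants, but this is false. Let $\bx=0^{m+1}10^m$ and $\by=0^m10^{m+1}$, so that $n=2m+2$. Insert $1$ into the first run of zeros of $\bx$ and $10$ into the second, and do the opposite in $\by$. Both sequences yield
\[
0^i10^{m+1-i}\circ1\circ0^j10^{m+1-j},\qquad 0\leq i,j\leq m.
\]
Thus two bursts of lengths $1$ and $2$ give $n^2/4$ common outputs, whereas two bursts of one fixed length give $O(n)$. This paper determines when such a loss occurs and how large it is.

\subsection{Bursts with Lengths from a Set}
Let $B$ be a finite nonempty set of positive integers and let $b=\max B$. A \textbf{$B$-burst-insertion} inserts, and a \textbf{$B$-burst-deletion} deletes, a block of consecutive symbols whose length belongs to $B$. For $\bx\in\Sigma_q^n$, the balls $\mathcal{I}_{t,B}(\bx)$ and $\mathcal{D}_{t,B}(\bx)$ consist of the sequences obtained from $\bx$ by at most $t$ such insertions and at most $t$ such deletions, respectively. For $B=\{b\}$ they are the unions of the balls of \cite{Lan} of radii $0,\ldots,t$. We write
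\[
\mathcal{S}^+(\bx,\by)=\mathcal{I}_{t,B}(\bx)\cap\mathcal{I}_{t,B}(\by),\qquad
\mathcal{S}^-(\bx,\by)=\mathcal{D}_{t,B}(\bx)\cap\mathcal{D}_{t,B}(\by).
\]
Let $d_B(\bx,\by)$ be the least $d$ such that $\bx$ can be turned into $\by$ by at most $d$ $B$-burst-insertions and at most $d$ $B$-burst-deletions, in any order. By Claim \ref{cla:dist} below, for large $n$ a code corrects $\ell-1$ bursts in either channel exactly when its minimum distance is at least $\ell$. Define
\[
N^{\pm}_{q,B}(n,t,\ell):=\max\{|\mathcal{S}^{\pm}(\bx,\by)|:\bx,\by\in\Sigma_q^n,\ d_B(\bx,\by)\geq\ell\}.
\]
Then $N^{\pm}_{q,B}(n,t,\ell)+1$ is the least number of reads that suffices for every such code. The case $\ell=1$ is the full space.

\subsection{Problem Descriptions}
\begin{problem}[\textbf{Number of Reads}]\label{pro:reads}
For fixed $q\geq2$, $B$, and $1\leq\ell\leq t$, find the order of growth of $N^{\pm}_{q,B}(n,t,\ell)$. In particular, for which $B$ is it $n^{t-\ell}$?
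\end{problem}

\begin{problem}[\textbf{Codebook Design}]\label{pro:design}
When the order exceeds $n^{t-\ell}$, find a constraint of small redundancy that restores the exponent $t-\ell$.
\end{problem}

\subsection{Our Contributions}
Section \ref{sec:order} solves Problem \ref{pro:reads}. In Subsection \ref{subsec:main} we show that the exponent is the value of a finite optimization problem that does not involve $q$. Subsection \ref{subsec:full} evaluates it for the full space, where the answer for deletions depends on the arithmetic of $B$. It also shows that for some $B$ and $t$, even the ability to correct $t-1$ bursts does not lower the exponent. Subsection \ref{subsec:interval} gives closed formulas for bursts of length at most $b$.

Section \ref{sec:two} determines $N^{\pm}_{q,B}(n,2,1)$ up to an additive $O(n)$. Section \ref{sec:aper} solves Problem \ref{pro:design}, with a polylogarithmic loss when $\ell\geq2$.

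\section{Notations}
Let $\Sigma_q=\{0,\ldots,q-1\}$ and $[i,j]=\{i,\ldots,j\}$. The length of $\bx$ is $|\bx|$, and $\bx_{[i,j]}=x_i\cdots x_j$. Concatenation is written with $\circ$ or by juxtaposition. A sequence has \textbf{period} $\delta$ if any two of its entries at distance $\delta$ are equal. For a multiset $A$ of integers, $|A|$ is its size and $\|A\|$ is its sum. We put $\epsilon^+=\max\{\epsilon,0\}$ and
\[
K:=2tb.
\]
The superscript $+$ on $\mathcal{S}$, $N$, $E$, and $\kappa$ refers to insertions, and $-$ refers to deletions. Throughout, $n$ is sufficiently large, and implied constants depend only on $q$, $B$, and $t$.

\section{Channels with Any Fixed Number of Bursts}\label{sec:order}
This section treats Problem \ref{pro:reads} for both channels together. We first record two elementary facts. The first extends the equivalence of insertion and deletion codes in \cite{Lev-66,Schoeny}. The second is the usual device of pushing bursts to the right, which is developed for equal lengths in \cite{WKYD}.

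\begin{claim}\label{cla:dist}
For $\bx,\by\in\Sigma_q^n$ with $n\geq db$, the conditions $d_B(\bx,\by)\leq d$, $\mathcal{I}_{d,B}(\bx)\cap\mathcal{I}_{d,B}(\by)\neq\emptyset$, and $\mathcal{D}_{d,B}(\bx)\cap\mathcal{D}_{d,B}(\by)\neq\emptyset$ are equivalent.
\end{claim}
\begin{IEEEproof}
It suffices to show that a consecutive insertion and deletion can be exchanged without changing their lengths. A deletion can clearly be postponed until after an insertion. Conversely, suppose that $\bu$ becomes $\bv$ by an insertion of length $a$, and $\bv$ becomes $\bw$ by a deletion of length $a'$. At most $d-1$ deletions came earlier, so $|\bv|\geq a+a'$. If the two intervals of $\bv$ are disjoint, the operations commute. Otherwise both lie in one interval of length $a+a'$. Removing it from $\bv$ gives a sequence that arises from $\bu$ by a deletion of length $a'$, and from $\bw$ by a deletion of length $a$.
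\end{IEEEproof}

\begin{claim}\label{cla:right}
If $\bv\in\mathcal{D}_{t,B}(\bu)$, then $\bv$ arises by removing at most $t$ disjoint intervals of $\bu$ with lengths in $B$. Call a maximal union of adjacent removed intervals a \textbf{gap}. The intervals can be chosen so that the first symbol of each gap differs from the symbol just after the gap, if there is one.
\end{claim}
\begin{IEEEproof}
A new burst, together with the earlier intervals that it straddles, fills one interval of $\bu$, which can be cut into pieces of the same lengths. This proves the first statement by induction. Now maximize the sum of the left endpoints. A gap violating the second statement could be moved one step to the right without changing $\bv$.
\end{IEEEproof}

\subsection{The Maximum Intersection Size Between Two Radius-$t$ Balls}\label{subsec:main}
The next definition records which bursts of $\bx$ and of $\by$ act at the same place.

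\begin{definition}
A \textbf{site} is a pair $(A,A')$ of possibly empty multisets of elements of $B$. Its \textbf{shift} is $\epsilon=\|A\|-\|A'\|$. It is \textbf{two-sided} if $A$ and $A'$ are both nonempty. It \textbf{contains} the site $(A_0,A_0')$ if $A_0\subseteq A$ and $A_0'\subseteq A'$.
\begin{itemize}
\item In the insertion channel, a site is \textbf{free} if it is two-sided.
\item In the deletion channel, a site is \textbf{free} if it is two-sided and either $\epsilon=0$ or $\epsilon\nmid\|A\|$. This condition is symmetric in $A$ and $A'$.
\end{itemize}
A \textbf{pattern} is a finite list of sites $(A_j,A_j')$ whose shifts sum to zero. Its \textbf{order} is $\max\{\sum_j|A_j|,\sum_j|A_j'|\}$. Its \textbf{cost} is the least order of a pattern with the same list of shifts. Let $E^{\pm}_B(t,\ell)$ be the largest number of free sites in a pattern of order at most $t$ and cost at least $\ell$.
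\end{definition}

A site of shift $\epsilon>0$ has $|A|\geq\lceil\epsilon/b\rceil$. Hence the cost of a pattern with shifts $\epsilon_j$ is at least
\begin{equation}\label{eq:cost}
\max\Big\{\sum_j\lceil\epsilon_j^+/b\rceil,\ \sum_j\lceil(-\epsilon_j)^+/b\rceil\Big\},
\end{equation}
with equality when $B=[1,b]$. Taking $\ell$ sites $(\{b\},\emptyset)$, $\ell$ sites $(\emptyset,\{b\})$, and $t-\ell$ sites $(\{b\},\{b\})$, we see that
\begin{equation}\label{eq:range}
t-\ell\leq E^{\pm}_B(t,\ell)\leq t.
\end{equation}

\begin{theorem}\label{thm:main}
For all fixed $q\geq2$, $B$, and $1\leq\ell\leq t$, we have $N^{\pm}_{q,B}(n,t,\ell)=\Theta\big(n^{E^{\pm}_B(t,\ell)}\big)$.
\end{theorem}

We start with the lower bound. Each free site will contribute a factor of order $n$, and the cost will bound the distance.

\begin{lemma}\label{lem:lower}
Fix a pattern of order at most $t$ and cost at least $\ell$ with $f$ free sites. Then there are $\bx,\by\in\Sigma_2^n$ with $d_B(\bx,\by)\geq\ell$ and $|\mathcal{S}^{\pm}(\bx,\by)|=\Omega(n^f)$.
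\end{lemma}
\begin{IEEEproof}
Let the sites be $(A_j,A_j')$ for $j\in[1,r]$, with shifts $\epsilon_j$, and let $L=\lfloor n/(2t)\rfloor$. We attach sequences $\bu_j,\bv_j$ to the $j$-th site. Write $\alpha=\|A_j\|$ and $\beta=\|A_j'\|$. Placed side by side, the bursts of this site act on one block of length $\alpha$ for $\bu_j$ and one block of length $\beta$ for $\bv_j$.
\begin{itemize}
\item \textbf{A site that is not free:} Take $(\bu_j,\bv_j)=(0^\beta,0^\alpha)$ for insertions and $(0^\alpha,0^\beta)$ for deletions. There is at least one common output.

\item \textbf{A free site for insertions:} Take $(\bu_j,\bv_j)=(0^{L+\beta},0^{L+\alpha})$. The sequences $0^i10^{L+\alpha+\beta-i-1}$, $i\in[0,L]$, are common outputs.

\item \textbf{A free site for deletions:} Let $\pi=|\epsilon_j|$ if $\epsilon_j\neq0$, and $\pi=\alpha+1$ otherwise. Then $\alpha\equiv\beta\not\equiv0\pmod\pi$. Put $\omega_i=1$ if $\pi\mid i$ and $\omega_i=0$ otherwise, and take $\bu_j=\bo_{[1,L+\alpha]}$ and $\bv_j=\bo_{[1,L+\beta]}$. For each multiple $i\in[1,L]$ of $\pi$, the sequence
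\[
\bo_{[1,i-1]}\circ\bo_{[i+\alpha,L+\alpha]}=\bo_{[1,i-1]}\circ\bo_{[i+\beta,L+\beta]}
\]
is a common output that first differs from $\bo$ at position $i$.
\end{itemize}
Let $\bs=(0^K1)^{t+1}0^K$ and
\[
\bx=\bs\,\bu_1\,\bs\,\bu_2\cdots\bs\,\bu_r\,\bs\,0^h,\qquad
\by=\bs\,\bv_1\,\bs\,\bv_2\cdots\bs\,\bv_r\,\bs\,0^h.
\]
The shifts sum to zero, so $h$ can be chosen to make both lengths equal to $n$. The outputs listed for one site have the same length. Their concatenations are therefore distinct, and $|\mathcal{S}^{\pm}(\bx,\by)|=\Omega(n^f)$.

Let $d=d_B(\bx,\by)$, so $d\leq t$. By Claims \ref{cla:dist} and \ref{cla:right}, removing at most $d$ intervals from each of $\bx$ and $\by$ leaves the same sequence. Two positions matched in this way differ by at most $tb$, and so do the starting positions of corresponding copies of $\bs$. Each removed interval contains at most one of the $t+1$ ones of a given copy. Hence in each copy in $\bx$, some entry $s_i=1$ survives. It is matched within distance $K$ of the entry $s_i$ of the corresponding copy in $\by$. All other symbols in that range are zeros, so it is matched with that very entry.

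The intervals removed between the matched entries of the $j$-th and $(j+1)$-th copies thus form a site of shift $|\bu_j|-|\bv_j|$. This is $\epsilon_j$ for deletions and $-\epsilon_j$ for insertions. After exchanging the two sides in the latter case, we have a pattern of order at most $d$ with shifts $\epsilon_1,\ldots,\epsilon_r$. Hence $d\geq\ell$.
\end{IEEEproof}

For the upper bound we need a description of the common outputs. Fix $\bx,\by\in\Sigma_q^n$. For each $\bz\in\mathcal{S}^{\pm}(\bx,\by)$, fix gaps as in Claim \ref{cla:right} for the pair $\bx,\bz$ and for the pair $\by,\bz$. We call them the gaps of $\bx$ and of $\by$, although in the insertion channel they are intervals of $\bz$.

In the insertion channel, an \textbf{event} is a maximal interval of $\bz$ covered by gaps. In the deletion channel, an event is a place in $\bz$, between two symbols or at an end, from which a gap of $\bx$ or of $\by$ was removed. The $r\leq2t$ events give factorizations
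\[
\bx=\bw_0\bu_1\bw_1\cdots\bu_r\bw_r,\qquad
\by=\bw_0\bv_1\bw_1\cdots\bv_r\bw_r,\qquad
\bz=\bw_0\be_1\bw_1\cdots\be_r\bw_r.
\]
Here $\bw_1,\ldots,\bw_{r-1}$ are nonempty, the sequences $\bu_k,\bv_k,\be_k$ have length at most $K$, and $\be_k$ is empty in the deletion channel. The sequence $\be_k$ arises from $\bu_k$ and from $\bv_k$ by bursts whose lengths form multisets $A_k$ and $A_k'$. Event $k$ is two-sided if $(A_k,A_k')$ is. The \textbf{site of $[k,m]$} is the multiset union of the sites of events $k,\ldots,m$.

The \textbf{type} of $\bz$ is the list of all $(\bu_k,\bv_k,\be_k,A_k,A_k')$, so there are $O(1)$ types. The \textbf{position} of event $k$ is $p_k=|\bw_0\be_1\cdots\be_{k-1}\bw_{k-1}|+1$, and we set $p_{r+1}=|\bz|+1$. The type and the positions determine $\bz$.

Let $X^k$ and $Y^k$ be obtained from $\bx$ and $\by$ by applying only the bursts of the first $k-1$ events. Let $\mu_k-1$ be the length of their longest common prefix. Then $X^k$, $Y^k$, and $\mu_k$ are determined by the type and $p_1,\ldots,p_{k-1}$, and
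\begin{equation}\label{eq:mu}
p_k\leq\mu_k\leq|\bz|+1+tb.
\end{equation}

\begin{lemma}\label{lem:event}
The following statements hold in both channels.
\begin{itemize}
\item[(i)] If $p_k<\mu_k$, then a gap of $\bx$ and a gap of $\by$ both begin at the start of event $k$, and $z_{p_k}\neq X^k_{p_k}=Y^k_{p_k}$ whenever $z_{p_k}$ exists. In particular, an event that is not two-sided has $p_k=\mu_k$.
\item[(ii)] If $k\leq m$ and $p_m<\mu_k-K$, then one of $\bu_k\bw_k\cdots\bw_{m-1}\bu_m$ and $\bv_k\bw_k\cdots\bw_{m-1}\bv_m$ is a prefix of the other.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (i), the symbols $X^k_{p_k}$ and $Y^k_{p_k}$ exist and are equal. Some gap, say of $\bx$, begins at the start of the event. By Claim \ref{cla:right}, $z_{p_k}\neq X^k_{p_k}$ if $z_{p_k}$ exists. If no gap of $\by$ began there, then $z_{p_k}$ would exist and equal $Y^k_{p_k}$, a contradiction.

For (ii), the two sequences start at position $p_k$ of $X^k$ and of $Y^k$. Their lengths exceed $p_m-p_k$ by at most $tb$ for deletions, and by at most $|\be_m|$ for insertions. Hence both lie inside the common prefix of $X^k$ and $Y^k$.
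\end{IEEEproof}

In the deletion channel, a two-sided event need not be free. The next two lemmas show that consecutive events containing no free site can be located from the right.

\begin{lemma}\label{lem:22}
In the deletion channel, every site $(A,A')$ with $|A|,|A'|\geq2$ contains a free site.
\end{lemma}
\begin{IEEEproof}
By symmetry, suppose that the smallest element $a$ of $A\cup A'$ lies in $A$, and take $\{c,c'\}\subseteq A'$. If $c=a$, then $(\{a\},\{c\})$ is free. Otherwise $c+c'-a>a$, so $(\{a\},\{c,c'\})$ is free.
\end{IEEEproof}

\begin{lemma}\label{lem:anchor}
In the deletion channel, fix a type, indices $k\leq m$, the positions $p_1,\ldots,p_{k-1}$, and an integer $\nu\leq\mu_k-K$. Suppose that the site of $[k,m]$ contains no free site. Then at most $K$ tuples $(p_k,\ldots,p_m)$ occur among the outputs with $p_m<\nu\leq p_{m+1}$.
\end{lemma}
\begin{IEEEproof}
Event $k$ is two-sided by Lemma \ref{lem:event}(i). By Lemma \ref{lem:22}, one sequence, say $\bx$, has only one burst in the events $k,\ldots,m$. Let $a$ be its length. The events $k+1,\ldots,m$ are then not two-sided, so $p_k$ determines their positions one after another.

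Write $X=X^k$, $Y=Y^k$, and $F=\{i\in[1,\nu-1]:X_i\neq X_{i+a}\}$. This set depends only on the fixed data. Since $z_{p_k}=X_{p_k+a}$, Lemma \ref{lem:event}(i) gives $p_k\in F$.

For $j\in[k,m]$, let $\beta_j$ be the total length of the bursts of $\by$ in the events $k,\ldots,j$. The site of $[k,j]$ is two-sided and not free, so $|a-\beta_j|$ is a positive divisor of $a$. Let $J_j=[p_j,\min\{p_{j+1},\nu\}-1]$. For $i\in J_j$ we have $i+\beta_j<\mu_k$, and therefore
\[
X_{i+a}=z_i=Y_{i+\beta_j}=X_{i+\beta_j}.
\]
Thus the substring of $X$ from $\min J_j+\min\{a,\beta_j\}$ to $\max J_j+\max\{a,\beta_j\}$ has period $|a-\beta_j|$, and hence period $a$. Consequently only the first $a$ elements of $J_j$ can belong to $F$. There are at most $2t$ intervals $J_j$, and they cover $[p_k,\nu-1]$. So $p_k$ is one of the $K$ largest elements of $F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
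Lemma \ref{lem:lower} gives the lower bound. For the upper bound, let $d_B(\bx,\by)\geq\ell$ and $\bz\in\mathcal{S}^{\pm}(\bx,\by)$. We divide the events of $\bz$ into groups from left to right. Let $k$ be the first event not yet in a group.
\begin{itemize}
\item[(a)] If $p_k\geq\mu_k-K$, then event $k$ forms a group by itself.
\item[(b)] Otherwise, suppose that for some $m\geq k$ with $p_m<\mu_k-K$, the site of $[k,m]$ contains a free site. For the least such $m$, the events $k,\ldots,m$ form a group, which we call \textbf{movable}.
\item[(c)] In the remaining case, the group is $[k,m]$, where $m\leq r$ is largest with $p_m<\mu_k-K$.
\end{itemize}
In the insertion channel, Lemma \ref{lem:event}(i) shows that $m=k$ in (b) and that (c) does not occur.

Fix the type, the groups, and the rule that produced each group. This can be done in $O(1)$ ways. We then choose the positions group by group. Under (a) there are at most $K+1$ choices. Under (b) there are $O(n)$ choices for $p_m$. If $m>k$, Lemma \ref{lem:anchor} applied to $[k,m-1]$ with $\nu=p_m$ leaves at most $K$ choices for the other positions. Under (c) there are at most $K$ choices by Lemma \ref{lem:anchor} with $\nu=\mu_k-K$; when $m=r$, the condition $\nu\leq p_{m+1}$ follows from (\ref{eq:mu}). Hence $O(n^f)$ outputs have exactly $f$ movable groups.

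It remains to prove that $f\leq E^{\pm}_B(t,\ell)$ for every output. Split the site of each movable group into a free site and a possibly empty remainder. Make every other burst a site of its own. Since $|\bx|=|\by|$, this is a pattern. It has order at most $t$ and at least $f$ free sites, so it suffices to show that its cost $c$ is at least $\ell$.

Transform $\bx$ into $\by$ one group at a time. In a group that is not movable, apply the bursts of $\bx$ and undo those of $\by$. In a movable group, insert or delete a single, possibly empty, block; this is enough by Lemma \ref{lem:event}(ii). Each of these block operations corresponds to one site or to two sites of the pattern. It changes the length by their total shift in the insertion channel, and by its negative in the deletion channel.

A block operation that changes the length by $\|A\|-\|A'\|$ can be performed with $|A|$ $B$-burst-insertions and $|A'|$ $B$-burst-deletions. Indeed, attach $\min\{\|A\|,\|A'\|\}$ dummy symbols to the block, so that $\|A\|$ consecutive symbols are inserted and then $\|A'\|$ consecutive symbols are deleted. Perform every operation in this way, using the corresponding sites of a pattern of order $c$ with the same shifts, with the sides exchanged in the deletion channel. This gives $\ell\leq d_B(\bx,\by)\leq c$, as required.
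\end{IEEEproof}

\subsection{The Length Sets That Behave Like a Single Length}\label{subsec:full}
Call $B$ \textbf{special} if $\gcd(a,a')=|a-a'|$ for all distinct $a,a'\in B$, or equivalently if $a-a'$ always divides $a$. Such sets appear in Heath-Brown's work on the divisor function \cite{HB}. For example, $\{1,2\}$, $\{2,3,4\}$, and $\{6,8,9,12\}$ are special, while $\{1,2,3\}$ and $\{3,5\}$ are not. Special sets of every size exist: if $B$ is special and $M$ is the product of its elements, then $\{M\}\cup(M+B)$ is special.

\begin{theorem}\label{thm:full}
For fixed $q\geq2$, $B$, and $t\geq2$, we have
\[
N^+_{q,B}(n,t,1)=\begin{cases}\Theta(n^{t-1}),&\text{if }|B|=1;\\ \Theta(n^t),&\text{otherwise},\end{cases}
\qquad
N^-_{q,B}(n,t,1)=\begin{cases}\Theta(n^{t-1}),&\text{if $B$ is special};\\ \Theta(n^t),&\text{otherwise}.\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:main} and (\ref{eq:range}), the exponent is $t-1$ or $t$. A pattern has positive cost exactly when some shift is nonzero. If it has order at most $t$ and $t$ free sites, then its nonempty sites are all free and of the form $(\{a\},\{a'\})$. So the exponent $t$ requires such a free site with $a\neq a'$. Conversely, this site, its mirror image $(\{a'\},\{a\})$, and $t-2$ sites $(\{b\},\{b\})$ give the exponent $t$. Such a site exists for insertions exactly when $|B|\geq2$, and for deletions exactly when $B$ is not special.
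\end{IEEEproof}

Once codes are considered, even special sets differ from a single length.

\begin{corollary}
In either channel, $E^{\pm}_B(t,\ell)=t-\ell$ holds for all $1\leq\ell\leq t$ if and only if $|B|=1$. For $B=\{3,5\}$ and even $t$, we have $N^{\pm}_{q,B}(n,t,\ell)=\Theta(n^t)$ for every $\ell\in[1,t]$.
\end{corollary}
\begin{IEEEproof}
Let $|B|=1$. Removing one element from both sides of each of $f$ free sites preserves the shifts, so $\ell\leq t-f$. If instead $a=\min B<b$, then $(\{b,b\},\{a\})$ is free in both channels, because $2b-a>a$. With its mirror image it forms a pattern of order $3$, whose cost is at least $2$ by (\ref{eq:cost}). Thus $E^{\pm}_B(3,2)\geq2$.

For $B=\{3,5\}$, take $t/2$ sites $(\{5\},\{3\})$ and their mirror images. All are free. Every site with shift $\pm2$ is two-sided, so the cost is $t$.
\end{IEEEproof}

\subsection{The Exponent for Bursts of Length at Most $b$}\label{subsec:interval}
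\begin{theorem}\label{thm:interval}
Let $B=[1,b]$ with $b\geq2$, and let $1\leq\ell\leq t$. Then
\begin{align*}
E^+_B(t,\ell)&=t-\ell+\min\{\ell,\lfloor(b-1)t/b\rfloor\},\\
E^-_B(t,\ell)&=t-\ell+\begin{cases}\min\{\ell,\lfloor(b-1)t/(b+1)\rfloor\},&\text{if }b\geq3;\\ \min\{\lfloor\ell/2\rfloor,\lfloor t/3\rfloor\},&\text{if }b=2.\end{cases}
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $\theta=0$ for insertions and $\theta=1$ for deletions. Consider a pattern of order at most $t$ and cost at least $\ell$, and put $c_j=\lceil\epsilon_j^+/b\rceil\leq|A_j|$. The cost equals (\ref{eq:cost}), so by symmetry we may assume $\sum_jc_j\geq\ell$. Suppose that $h$ free sites have positive shift and $g$ free sites do not. Clearly $g+h\leq t$. Counting the elements of the $A_j$ gives $g\leq t-\ell$.

A free site of positive shift has $\epsilon_j\geq1+\theta$, and hence $\epsilon_j\geq c_j+\theta$. Each of these sites has $A_j'\neq\emptyset$, and each of the other free sites has $\|A_j\|\geq1$. Therefore
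\[
\ell+\theta h\leq\sum_{\epsilon_j>0}\epsilon_j=\sum_{\epsilon_j\leq0}\big(\|A_j'\|-\|A_j\|\big)\leq b(t-h)-g.
\]
Combining this with $g\leq t-\ell$, we obtain
\[
(b+\theta)(g+h)\leq bt-\ell+(b+\theta-1)g\leq(b+\theta)(t-\ell)+(b-1)t.
\]
For deletions with $b=2$, a free site of positive shift has $|A_j|\geq2$. So every free site has $|A_j|\geq c_j/2+1$, and summing over all sites gives $g+h\leq t-\ell/2$. This proves all the upper bounds.

For the lower bounds, let $h$ now denote the minimum in the relevant formula. We construct a pattern with $t-\ell+h$ free sites.
\begin{itemize}
\item \textbf{Insertions, and deletions with $b\geq3$:} Take $h$ free sites $(\{2+\theta\},\{1\})$ and $\ell-h$ sites $(\{1\},\emptyset)$. They force a cost of at least $\ell$, and their total shift is $P=\ell+\theta h$. Add $t-\ell$ free sites $(\{1\},\{1+\delta\})$, each with its own $\delta\in[0,b-1]$, where $\delta\neq1$ for deletions. Also add at most $\ell-h$ sites of the form $(\emptyset,\{a\})$. The order is at most $t$, and we must make the added shifts sum to $-P$.

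The inequality $(b+\theta)h\leq(b-1)t$ says that $P\leq(t-\ell)(b-1)+(\ell-h)b$. Every total from $0$ to this bound is attainable for insertions. The same holds for deletions if $h<\ell$, since the sites $(\emptyset,\{a\})$ fill the single values skipped by excluding $\delta=1$. For deletions with $h=\ell$, the number $P=2\ell$ is a sum of $\lceil2\ell/(b-1)\rceil\leq\min\{\ell,t-\ell\}$ integers from $[2,b-1]$, and we set the other $\delta$ to $0$.

\item \textbf{Deletions with $b=2$:} Put $k=\max\{0,3h-\ell\}$, so that $k\leq\min\{h,t-\ell\}$. Take $h$ sites $(\{2,2\},\{1\})$, $\ell-2h$ sites $(\{1\},\emptyset)$, $k$ sites $(\{1\},\{2,2\})$, and $t-\ell-k$ sites $(\{1\},\{1\})$. Their total shift $\ell+h-3k$ lies in $[0,2(\ell-h-k)]$. It can be cancelled by at most $\ell-h-k$ sites $(\emptyset,\{a\})$. The resulting pattern has order at most $t$, and cost at least $\ell$ by (\ref{eq:cost}).
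\end{itemize}
This completes the proof.
\end{IEEEproof}

\section{Channels with Two Bursts}\label{sec:two}
We now sharpen Theorem \ref{thm:full} for $t=2$. For $\delta\geq1$, let $B_\delta=\{a\in B:a+\delta\in B\}$. Define
\[
\kappa^+=\max_{\delta\geq1}\sum_{a\in B_\delta}(q-1)q^{a-1},\qquad
\kappa^-=\max_{\delta\geq1}\ \max_{\bo}\ \frac1\delta\,\big|\{(i,a)\in[1,\delta]\times B_\delta:\omega_i\neq\omega_{i+a}\}\big|,
\]
where $\bo$ ranges over the infinite $q$-ary sequences of period $\delta$. Only $\delta<b$ can give a nonzero value.

\begin{theorem}\label{thm:two}
For all fixed $q\geq2$ and $B$, we have $N^{\pm}_{q,B}(n,2,1)=\frac14(\kappa^{\pm})^2n^2+O(n)$.
\end{theorem}

The main point is that one value of $\delta$ accounts for almost all common outputs of a given pair.

\begin{lemma}\label{lem:unique}
Let $t=2$, and let $\mu$ and $\lambda$ be the first and last positions at which two distinct sequences $\bx,\by\in\Sigma_q^n$ differ. There is an integer $\delta\neq0$ such that all but $O(n)$ outputs in $\mathcal{S}^{\pm}(\bx,\by)$ have the following form. There are two events, each consisting of one burst of $\bx$ and one of $\by$, and
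\[
p_1<\mu-K,\qquad \lambda+K<p_2<\mu_2,\qquad |\bu_1|-|\bv_1|=\delta.
\]
\end{lemma}
\begin{IEEEproof}
Only $O(n)$ outputs have fewer than two events with $p_k<\mu_k$. By Lemma \ref{lem:event}(i), the others have exactly two events, each with one burst of each sequence. For them $p_1<\mu_1=\mu$. Also $p_2>\lambda-2b$, because $\bw_2$ is a common suffix of $\bx$ and $\by$. After discarding $O(n)$ further outputs, we have $p_1<\mu-K$ and $p_2>\lambda+K$.

For a remaining output, put $\delta=|\bu_1|-|\bv_1|$, so $|\delta|<b$. The two occurrences of $\bw_1$ give $x_{i+\delta}=y_i$ for all $i\in[\mu-3b,\lambda+3b]$. In particular $\delta\neq0$. If two values $\delta<\delta'$ occurred, then, since $\mu+\delta-\delta'<\mu$,
\[
y_\mu=x_{\mu+\delta}=y_{\mu+\delta-\delta'}=x_{\mu+\delta-\delta'}=y_{\mu-\delta'}=x_\mu,
\]
a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
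For the upper bound we count the outputs described in Lemma \ref{lem:unique}. Exchanging $\bx$ and $\by$ if necessary, assume $\delta>0$. By Lemma \ref{lem:event}(i), the two bursts of each event start together.
\begin{itemize}
\item \textbf{Insertions:} The bursts of $\bx$ have lengths $a,a'+\delta$ and those of $\by$ have lengths $a+\delta,a'$, where $a,a'\in B_\delta$. Let $\boldsymbol f$ be the first block inserted into $\bx$ and $\boldsymbol g$ the second block inserted into $\by$. With $i=p_1<\mu$ and $j=p_2-a-\delta>\lambda$, we have
\[
\bz=\bx_{[1,i-1]}\circ\boldsymbol f\circ\bx_{[i,j+\delta-1]}\circ\boldsymbol g\circ\by_{[j,n]}.
\]
Lemma \ref{lem:event}(i) gives $f_1\neq x_i$, $j\leq n$, and $g_1\neq y_j$. So there are at most $\kappa^+\mu$ pairs $(i,\boldsymbol f)$ and at most $\kappa^+(n-\lambda)$ pairs $(j,\boldsymbol g)$.

\item \textbf{Deletions:} The bursts of $\bx$ have lengths $a+\delta,a'$ and those of $\by$ have lengths $a,a'+\delta$, where $a,a'\in B_\delta$. With $i=p_1$ and $j=p_2+a+\delta$, we have
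\[
\bz=\by_{[1,i-1]}\circ\by_{[i+a,j-\delta-1]}\circ\bx_{[j+a',n]}.
\]
Lemma \ref{lem:event}(i) gives $y_i\neq y_{i+a}$, and $x_j\neq x_{j+a'}$ unless $j+a'=n+1$. Moreover $x_{h+\delta}=y_h$ for $h\in[i+a,j-\delta-1]$. Since $\bx$ and $\by$ agree outside $[\mu,\lambda]$, both $\by_{[i+a,\mu-1]}$ and $\bx_{[\lambda+1,j-1]}$ have period $\delta$. Thus, with $O(1)$ exceptions, $i$ and $i+a$ lie in the longest suffix of $\by_{[1,\mu-1]}$ of period $\delta$. This leaves at most $\kappa^-\mu+O(1)$ pairs $(i,a)$. In the same way, the longest prefix of $\bx_{[\lambda+1,n]}$ of period $\delta$ allows at most $\kappa^-(n-\lambda)+O(1)$ pairs $(j,a')$.
\end{itemize}
As $\mu(n-\lambda)\leq n^2/4$, the upper bound follows.

For the lower bound, assume $\kappa^{\pm}>0$. Take an optimal $\delta$, with $\bo=000\cdots$ for insertions and an optimal $\bo$ for deletions. Let
\[
\bx=\bo_{[1,L+\delta]}\circ\bs\circ\bo_{[1,L]},\qquad \by=\bo_{[1,L]}\circ\bs\circ\bo_{[1,L+\delta]},
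\]
where $L=n/2-O(1)$ and $\bs\in\{10^b,10^{b+1}\}$ are chosen to give length $n$. For insertions, the sequences
\[
0^i\,\boldsymbol f\,0^{L+\delta-i}\circ\bs\circ0^j\,\boldsymbol g\,0^{L+\delta-j}
\]
are common outputs whenever $i,j\in[0,L]$, $f_1,g_1\neq0$, and $a=|\boldsymbol f|$ and $a'=|\boldsymbol g|$ lie in $B_\delta$. For deletions, the sequences
\[
\bo_{[1,i-1]}\,\bo_{[i+a,L]}\circ\bs\circ\bo_{[1,j-1]}\,\bo_{[j+a',L]}
\]
are common outputs whenever $i,j\in[1,L-b]$ and $a,a'\in B_\delta$. We keep those with $\omega_i\neq\omega_{i+a}$ and $\omega_j\neq\omega_{j+a'}$.

Two occurrences of $\bs$ cannot start at a distance in $[1,b]$. Hence $\bx\neq\by$, and outputs with different $a$ are different. Given $a$, the length of the output determines $a'$. The first deviations from $\bo$ before and after $\bs$ then determine the remaining parameters. We obtain $(\kappa^{\pm}L+O(1))^2$ distinct common outputs.
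\end{IEEEproof}

\begin{remark}
Let $B=[1,b]$. Then $\kappa^+=q^{b-1}-1$. If $q\geq b$, a period of distinct symbols is optimal, and $\kappa^-=\max_{\delta\in[1,b]}(b+1-\delta-\lfloor b/\delta\rfloor)$. This differs from $b-2\sqrt b$ by at most an absolute constant. A deletion ball of radius two has at most $b^2n^2/2+O(n)$ elements. So for large $b$ and $q\geq b$, the number of reads must be nearly half the size of the largest ball, or more.
\end{remark}

\section{Codebooks Without Long Periodic Substrings}\label{sec:aper}
We turn to Problem \ref{pro:design}. The pairs constructed above use long periodic substrings. Excluding such substrings is a known tool for reconstruction codes \cite{Chee,Cai}, and we show that it removes the extra powers of $n$.

Let $L=\lceil\log_q(2tbn)\rceil$. Let $\mathcal{R}_n$ be the set of $\bx\in\Sigma_q^n$ such that, for each $\delta\in[1,tb]$, no $L$ consecutive indices $i$ satisfy $x_i=x_{i+\delta}$.

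\begin{theorem}\label{thm:aper}
Fix $q\geq2$, $B$, and $1\leq\ell\leq t$. Then $|\mathcal{R}_n|\geq q^n/2$. All distinct $\bx,\by\in\mathcal{R}_n$ satisfy $|\mathcal{S}^{\pm}(\bx,\by)|=O(n^{t-1})$. If moreover $d_B(\bx,\by)\geq\ell$, then $|\mathcal{S}^{\pm}(\bx,\by)|=O(n^{t-\ell}\log^\ell n)$.
\end{theorem}
\begin{IEEEproof}
By the union bound, the excluded sequences form a fraction of at most $tbnq^{-L}\leq1/2$.

Let $G=L+2K$. Divide the events of a common output into \textbf{clusters}, which are the maximal runs of events in which consecutive positions differ by at most $G$. Call a cluster $[k,m]$ \textbf{idle} if $p_m+G<\mu_k$.

Suppose that the bursts of an idle cluster shorten $\bx$ by $\sigma$ and $\by$ by $\sigma'$; these numbers are negative for insertions. By (\ref{eq:mu}) and the maximality of the cluster, the $L$ positions $i\in[p_m+K,p_m+K+L-1]$ of $\bz$ lie in $\bw_m$. For these $i$, the indices $i+\sigma$ and $i+\sigma'$ belong to $[p_k,\mu_k-1]$, and
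\[
X^k_{i+\sigma}=z_i=Y^k_{i+\sigma'}=X^k_{i+\sigma'}.
\]
From position $p_k$ onward, $X^k$ is a suffix of $\bx$. Since $\bx\in\mathcal{R}_n$ and $|\sigma-\sigma'|\leq tb$, we get $\sigma=\sigma'$. By Lemma \ref{lem:event}(ii), the parts of $\bx$ and $\by$ spanned by the cluster are equal. Its bursts are therefore not needed to turn $\bx$ into $\by$. Its first event is two-sided, so an output with $j$ idle clusters gives $d_B(\bx,\by)\leq t-j$. Hence $j\leq t-\ell$.

Fix the type, the clusters, and which of them are idle, and choose the positions from left to right. An event that is not two-sided has a determined position. The first event of an idle cluster has $O(n)$ possible positions. Every other event has $O(L)$, since either $p_k\leq p_{k-1}+G$ or $\mu_k-2tG\leq p_k\leq\mu_k$. There are at most $t$ two-sided events. So there are $O(n^jL^{t-j})$ outputs with $j$ idle clusters, which proves the last statement.

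For the bound $O(n^{t-1})$, only outputs with $j=t-1$ and exactly $t$ two-sided events need further attention. Such an output has no other events. As $\bx\neq\by$, one event $k$ lies outside the idle clusters. Its shift is zero because all the other shifts are. If $p_k<\mu_k-K$, then Lemma \ref{lem:event}(ii) would give $\bu_k=\bv_k$ and so $\bx=\by$. Thus $p_k$ has at most $K+1$ possible values, and there are $O(n^{t-1})$ such outputs.
\end{IEEEproof}

\begin{remark}
Suppose that $\Sigma_q^n$ is partitioned into $M$ codes correcting $\ell-1$ bursts, as in a syndrome construction. One of them meets $\mathcal{R}_n$ in at least $q^n/(2M)$ sequences. This subcode has redundancy at most $\log_2M+1$ bits, and $O(n^{t-\ell}\log^\ell n)$ reads suffice for it in either channel.
\end{remark}

\section{Conclusion}
We determined the order of the number of reads for a fixed number of insertion or deletion bursts with lengths from any finite set, for the full space and for the worst burst-correcting code of each distance. Unequal lengths can raise this number to a constant fraction of the largest ball, and long periodic substrings are the cause. Two questions remain open:
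\begin{itemize}
\item What is the leading coefficient of $N^{\pm}_{q,B}(n,t,\ell)$ for $|B|\geq2$? We found it only for $t=2$ and $\ell=1$, in the cases where the order is $n^2$.
\item What is the smallest valid power of $\log n$ in Theorem \ref{thm:aper} when $\ell\geq2$?
\end{itemize}

\end{document}
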